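# Acquiring Mutually Exclusive Rules by Attribute-Wise Meta Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann and Thakar proposed meta queries as a remedy for exhaustive search in knowledge acquisition. In the form used by their system, an expert splits the values of one attribute at a time until only conjunctions remain. We determine the worst-case cost of this dialogue, up to absolute constants in the exponent, for $k$ mutually exclusive rules on $n\ge2$ attributes. A rule may restrict each attribute to any subset of an arbitrarily large finite value set. If $k\ge\kappa\, n\log^2 n$ for an absolute constant $\kappa$, then with optimal answers the cost is $2^{\Theta(n\log^2(k/n))}$ meta queries. This is $k^{\Theta(n\log k)}$ when also $k\ge n^2$. The same bound holds for covering the complement of $k$ disjoint combinatorial boxes by boxes. Thus the optimal two-party bound for the clique versus independent set problem extends to $n$ parties, with the optimal dependence on $n$.

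## 1 Introduction

An expert's time is the scarce resource when a rule base is acquired by asking questions. Membership queries alone can use it badly, since even simple concept classes force a nearly exhaustive search [1]. For this reason Hoffmann and Thakar [8] introduced *meta queries*. Their system KAC-Z asks whether the current part of the target concept is a conjunction. If it is not, the expert names an attribute and disjoint sets of its values, and the dialogue continues in each branch. The expert is asked to minimize the number of subsequent meta queries, but no bound on this minimum is given in [8].

We study the minimum for an expert whose knowledge consists of $k$ mutually exclusive conjunctive rules on $n$ attributes, with arbitrary value sets as conditions. For $n=2$ this is a form of the clique versus independent set problem. Yannakakis [11] proved the upper bound $2^{O(\log^2k)}$. Göös [7] obtained the first superpolynomial lower bound for the associated covering problem, and Balodis et al. [2] obtained a nearly optimal one. Recently Pabbaraju [10] proved the optimal bound $2^{\Omega(\log^2k)}$. In the other parameter, the sink function studied in [4] readily gives $2^{\Omega(n)}$ for $k\ge n$. We know of no earlier bound combining the two effects.

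We show that the exponents multiply. For $k\ge n^2$ and large $k$, the worst case over all finite value sets is $2^{\Theta(n\log^2k)}$, with constants independent of $n$. More generally, it is $2^{\Theta(n\log^2(k/n))}$ once $k\ge\kappa\,n\log^2n$. For fixed $n$ this order of the exponent follows from [10], so our contribution is the joint dependence on $n$ and $k$. It cannot be obtained by simply taking the disjunction of $n/2$ two-attribute examples, because their rules would overlap.

The construction draws on several earlier ideas. From [4] we take the tournament and its analysis by Shearer's inequality. From [10] we take the separation of groups of rules by races of geometrically distributed length, and the counting of diagonal objects. Our race is the odd-max-bit function [3] applied to the difference of two strings. It satisfies an inequality without additive error (Lemma 2), which can therefore be multiplied over all pairs of attributes. A hitting set for combinatorial rectangles, in the sense of [9], then keeps the number of rules small.

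Section 2 proves the bounds and examines the number of attribute values they require. Section 3 treats arbitrary query strategies and an application to communication complexity. Section 4 lists what remains open.

## 2 Theoretical Foundations

The set of objects is $X=V_1\times\dots\times V_n$, where $V_i$ is the finite nonempty set of values of attribute $i$. A concept is a subset $c\subseteq X$. Its elements are *positive*, and all other objects are *negative*. For $P\subseteq X$, let $\mathrm{pr}_i(P)$ be the set of values that attribute $i$ takes on $P$. We write $[L]=\{1,\dots,L\}$, and $\log$ has base 2. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

In section 2.1 we relate meta queries to covers of the negative objects. Theorem 1 in section 2.2 gives the upper bound. Section 2.3 constructs the matching example and proves the main result, Theorem 2. Section 2.4 limits the size of the sets $V_i$.

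### 2.1 Preliminaries

**Definition 1** A **box** is a set $B_1\times\dots\times B_n$ with $B_i\subseteq V_i$. A concept has **$k$ exclusive rules** if it is a union of at most $k$ pairwise disjoint boxes. A box is **negative** if it is disjoint from $c$. The least number of negative boxes covering $X\setminus c$ is denoted by $\mathrm{cov}(c)$.

Two boxes are disjoint exactly when their factors are disjoint in some attribute.

**Definition 2** A **meta query** is a box $Y$. Put $P=c\cap Y$. If $P$ is a box, possibly empty, the answer is **terminal** and states $P$. Otherwise, the answer consists of an attribute $i$ and a partition of $\mathrm{pr}_i(P)$ into at least two nonempty sets.

A **query tree** has root $X$. A node with a terminal answer is a leaf. Any other node $Y$ has one child for each set in its answer, obtained by substituting that set for the $i$-th factor of $Y$. The least number of nodes in a query tree for $c$ is denoted by $\mathrm{meta}(c)$.

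*Note:* This is the attribute-wise form of meta queries from section 3.1 of [8], with every choice made in favour of the system. The expert answers optimally, attributes may be split repeatedly, and terminal conjunctions may use arbitrary value sets and are supplied free. Lower bounds on $\mathrm{meta}(c)$ therefore apply to the trees of KAC-Z. They do not apply to the abstract Definition 6 of [8], which lets the expert return arbitrary subsets of $X$.

**Definition 3** $M(n,k)$ is the maximum of $\mathrm{meta}(c)$ over all finite value sets $V_1,\dots,V_n$ and all concepts with $k$ exclusive rules. $M(n,k,j)$ is the same maximum subject to $|V_i|\le j$ for all $i$.

**Lemma 1** *Every concept satisfies $\mathrm{cov}(c)\le n\cdot\mathrm{meta}(c)$.*

**Proof:** For any box $Y$, the $n$ boxes
$$N_i(Y)=\{o\in Y: o_i\notin \mathrm{pr}_i(c\cap Y)\}$$
are negative. Fix a smallest query tree and a negative object $o$. Let $Y$ be the deepest node containing $o$. If $Y$ is split on attribute $i$, then $o\in N_i(Y)$, since $o$ lies in no child. If $Y$ is a leaf, then $c\cap Y$ is the product of its projections, so again $o\in N_i(Y)$ for some $i$. $\square$

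**Example:** Let $n\ge3$ candidates play one match against each other. Attribute $g$ lists the winners of the matches $\{t,u\}$ with $t+u\equiv g\pmod n$. Rule $t$ says that $t$ wins all its matches. These $n$ rules are exclusive, and they describe the sink function of [4].

Each attribute contains at most one match of each candidate. Hence a nonempty negative box must fix, for each candidate, a match which that candidate loses. It therefore contains at most a $2^{-n}$ fraction of $X$. The negative objects form a fraction $1-n2^{1-n}\ge1/4$, so $\mathrm{cov}(c)\ge2^{n-2}$.

The proofs use one external result.

**Shearer's inequality** [5] *Let $G\subseteq\{0,1\}^I$, and let $I_1,\dots,I_m\subseteq I$ cover every index of the finite set $I$ exactly twice. If $G_t$ is the projection of $G$ onto $I_t$, then $|G|^2\le\prod_t|G_t|$.*

The *density* of a subset of a finite set is its relative size. Dividing by $2^{2|I|}$ gives the same inequality for densities.

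### 2.2 The upper bound

The following is the argument of Yannakakis [11], adapted to $n$ attributes.

**Theorem 1** *For $k\ge n\ge2$,*
$$M(n,k)\le 2\,(ek/n)^{\lceil n\ln(ek/n)\rceil}.$$

**Proof:** Call the nonempty intersections of the rules with a node $Y$ the *pieces* of $Y$, and let $r$ be their number. Suppose that $P=c\cap Y$ is not a box, so that $r\ge2$. Choose any piece $B$. Each other piece is disjoint from $B$ in some attribute, so one attribute $i$ separates $B$ from at least $(r-1)/n$ pieces.

The expert answers with $B_i$ and $\mathrm{pr}_i(P)\setminus B_i$. Both sets are nonempty. Call the two children *inner* and *outer*, respectively. Each has fewer than $r$ pieces. In the inner child their number $r'$ satisfies
$$r'-1\le(1-1/n)(r-1).$$

Thus every path has fewer than $k$ steps. After $\lceil n\ln(k/n)\rceil$ inner steps, at most $n$ pieces remain, and fewer than $n$ further steps are possible. So a path has at most $b=\lceil n\ln(ek/n)\rceil$ inner steps.

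A leaf is determined by the positions of the inner steps on its path. With $p=n/k\le1$, the number of leaves is at most
$$\sum_{l\le b}\binom kl\le p^{-b}(1+p)^k\le(k/n)^b e^n\le(ek/n)^b .$$
There are fewer than twice as many nodes as leaves. $\square$

### 2.3 The lower bound

Fix integers $n\ge2$, $s\ge1$ and $m\ge2$, and put $h=\lfloor n/2\rfloor$ and $L=16s$. The elements of $[m]$ are *candidates*, and its two-element subsets are *matches*. Suppose the matches are partitioned into groups $E_1,\dots,E_h$, possibly empty, such that
$$E_{g,t}=\{a\in E_g:t\in a\}\quad\text{satisfies}\quad |E_{g,t}|\le s\qquad\text{for all }g,t. \tag{1}$$

Attributes $2g-1$ and $2g$ both have the value set $U_g=\{0,1\}^{E_g\times[L]}$. If $n$ is odd, the last attribute has a single value and is ignored. An object is thus a pair $(x,y)$ assigning two strings $x_a,y_a\in\{0,1\}^L$ to each match $a$. The odd attributes hold $x$, and the even attributes hold $y$. An object is **diagonal** if $x=y$.

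In a match $a=\{t,u\}$ with $t<u$, the odd positions belong to $t$ and the even positions to $u$. If $x_a\ne y_a$, the first position at which the strings differ is the *length* of the match, and its owner *wins*. If $x_a=y_a$, nobody wins.

**Definition 4** Let $U_{g,t}=\{0,1\}^{E_{g,t}\times[L]}$. A pair $(x,y)\in U_{g,t}\times U_{g,t}$ is **good** if $t$ wins every match of $E_{g,t}$ and their lengths sum to at most $L$. Its **record** lists, for each of these matches, the prefixes of $x_a$ and $y_a$ up to and including the first difference. The set of records of good pairs is denoted by $R_{g,t}$.

*Note:* A pair has a given record exactly when $x$ extends the listed $x$-prefixes and $y$ extends the listed $y$-prefixes. So a record imposes separate conditions on attributes $2g-1$ and $2g$. If $E_{g,t}$ is empty, the only pair is good and has the empty record.

The first step is to show that a dense set of values realizes many records.

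**Lemma 2** *For all $g,t$ there is a probability distribution $\nu_{g,t}$ on $R_{g,t}$ with the following properties.*

*(a) Every record has probability at least $4^{-L}$.*

*(b) If $G\subseteq U_{g,t}$ has density $\delta\ge2^{-s}$, and $S$ is the set of records of good pairs in $G\times G$, then $\nu_{g,t}(S)\ge\delta^4$.*

**Proof:** Draw $(x,y)$ as follows, independently over all matches and positions. At a position belonging to $t$, the two bits are independent and uniform. At every other position they equal one common uniform bit. Let $\varepsilon$ be the probability that the pair is not good.

Differences occur only at positions of $t$, each with probability $1/2$. In each match $t$ owns $8s$ positions, and its $l$-th position is at most $2l$. Extend these $8s$ trials to an infinite sequence of fair trials, and let $T_a$ be the index of the first difference. If $\sum_aT_a\le8s$, the pair is good. There are at most $s$ variables $T_a$, they are independent, and
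$$\mathbb E\,(3/2)^{T_a}=\sum_{l\ge1}(3/4)^l=3.$$
Markov's inequality gives
$$\varepsilon\le3^s(2/3)^{8s}=(256/2187)^s<8^{-s}.$$

Let $\nu_{g,t}$ be the distribution of the record, conditioned on the pair being good. A record prescribes at most $L$ pairs of bits, and it prescribes equal bits at positions not belonging to $t$. Each prescribed pair has probability at least $1/4$. Conditioning only increases the probability of the record, which proves (a).

For (b), let $z$ denote the common bits. Given $z$, the values $x$ and $y$ are independent and identically distributed. Unconditionally, $x$ is uniform on $U_{g,t}$. Therefore
$$\Pr[x\in G,\ y\in G]=\mathbb E_z\big[\Pr[x\in G\mid z]^2\big]\ge\delta^2 .$$
It follows that $\nu_{g,t}(S)\ge(\delta^2-\varepsilon)/(1-\varepsilon)$. Since $\varepsilon<8^{-s}\le\delta^2/2$,
$$\delta^2-\varepsilon-(1-\varepsilon)\delta^4=(1-\delta^2)\big(\delta^2-\varepsilon(1+\delta^2)\big)\ge0 .$$
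This proves (b). $\square$

A rule for candidate $t$ will prescribe one record in each group. Using all combinations of records could give exponentially many rules in $h$. The next Lemma selects a number of combinations that is only logarithmic in $h$.

Call a product $S_1\times\dots\times S_h$ with $S_g\subseteq R_{g,t}$ **large** if $\prod_g\nu_{g,t}(S_g)\ge2^{-4s}$.

**Lemma 3** *For every candidate $t$ there is a set $H_t\subseteq R_{1,t}\times\dots\times R_{h,t}$ of size at most $2^{70s}\log(2h)$ which meets every large product.*

**Proof:** Put $A=4^L=2^{32s}$. By Lemma 2(a), we have $|R_{g,t}|\le A$, and every proper subset of $R_{g,t}$ has probability at most $1-1/A\le e^{-1/A}$. Hence a large product has at most $4sA\ln2\le3sA$ proper factors. It can be specified by a list of $3sA$ pairs $(g,S_g)$, with repetitions allowed. The number of large products is therefore at most
$$(h2^A)^{3sA}\le(2h)^{3sA^2}.$$

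Draw $K=\lceil2^{4s}\cdot3sA^2\log(2h)\rceil$ independent tuples from $\nu_{1,t}\times\dots\times\nu_{h,t}$. A fixed large product contains none of them with probability at most
$$\exp(-K2^{-4s})<(2h)^{-3sA^2}.$$
So some outcome meets all large products. Finally, $K\le4s\,2^{68s}\log(2h)\le2^{70s}\log(2h)$. $\square$

**Definition 5** For each candidate $t$ and each $(\rho_1,\dots,\rho_h)\in H_t$, take the rule consisting of all objects whose restriction to $E_{g,t}$ is good with record $\rho_g$, for every $g$. The union $c$ of these rules is the **tournament concept**.

**Lemma 4** *The tournament concept has $m\,2^{70s}\log(2h)$ exclusive rules. All diagonal objects are negative, and every negative box contains at most a $2^{-sm/2}$ fraction of them. In particular, $\mathrm{cov}(c)\ge2^{sm/2}$.*

**Proof:** Each rule is a box by the Note after Definition 4, and Lemma 3 bounds their number. Two rules of the same candidate are disjoint, because a good pair has only one record. Rules of different candidates $t,u$ are disjoint, because $t$ and $u$ cannot both win the match $\{t,u\}$. In a diagonal object nobody wins any match, so it is negative.

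Let $Y$ be a negative box containing at least one diagonal object. Put $G_g=Y_{2g-1}\cap Y_{2g}$, and let $\delta_g$ be its density in $U_g$. The fraction of diagonal objects lying in $Y$ is $\prod_g\delta_g$. Let $G_{g,t}$ be the projection of $G_g$ to $U_{g,t}$, and let $\delta_{g,t}$ be its density. We claim that
$$\prod_{g=1}^h\delta_{g,t}<2^{-s}\qquad\text{for every candidate }t. \tag{2}$$

Suppose that (2) fails for $t$. Then every $\delta_{g,t}$ is at least $2^{-s}$. Let $S_g$ be the set of records of good pairs in $G_{g,t}\times G_{g,t}$. By Lemma 2(b),
$$\prod_g\nu_{g,t}(S_g)\ge\prod_g\delta_{g,t}^4\ge2^{-4s}.$$
By Lemma 3, some $(\rho_1,\dots,\rho_h)\in H_t$ has $\rho_g\in S_g$ for all $g$. For each $g$, choose two elements of $G_g$ whose projections form a good pair with record $\rho_g$. Use them as the values of attributes $2g-1$ and $2g$. The resulting object lies in $Y$ and satisfies a rule. This contradiction proves (2).

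Every match has exactly two candidates, so Shearer's inequality gives $\delta_g^2\le\prod_t\delta_{g,t}$ for each $g$. Together with (2),
$$\Big(\prod_g\delta_g\Big)^2\le\prod_{t=1}^m\prod_{g=1}^h\delta_{g,t}<2^{-sm}.\qquad\square$$

We can now state the main result. Put $\kappa=2^{568}$. No attempt is made to optimize constants.

**Theorem 2** *Let $n\ge2$ and $k\ge\kappa\,n\log^2n$. Then*
$$M(n,k)=2^{\Theta(n\log^2(k/n))}.$$
*The same estimate holds for the maximum of $\mathrm{cov}(c)$ over all finite value sets and all concepts with $k$ exclusive rules on $n$ attributes. If also $k\ge n^2$, both quantities are $k^{\Theta(n\log k)}$.*

**Proof:** The upper bounds follow from Theorem 1 and Lemma 1. For the lower bounds, choose
$$s=\Big\lfloor\frac1{71}\log\frac{k}{n\log n}\Big\rfloor,\qquad m=hs .$$
The hypothesis gives $s\ge8$. It also gives $\log n\le\sqrt{k/n}$, so that $s\ge\frac1{284}\log(k/n)$.

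Put $\{t,u\}$ into $E_g$ when $t+u\equiv g\pmod h$. For fixed $g$ and $t$, the opponent $u$ lies in one residue class of $[hs]$, so (1) holds. By Lemma 4, the number of rules is at most
$$hs\,2^{70s}\log(2h)\le2^{71s}\,n\log n\le k. \tag{3}$$
Since $h\ge n/3$, the same Lemma gives
$$\log\mathrm{cov}(c)\ge sm/2\ge ns^2/6 .$$
By Lemma 1, $\log\mathrm{meta}(c)\ge ns^2/6-\log n\ge ns^2/12$. Both bounds are $\Omega(n\log^2(k/n))$. Finally, $k\ge n^2$ implies $\log(k/n)\ge\frac12\log k$. $\square$

*Note:* The rules of this example are short. Each value is a string of $O(n\log^3k)$ bits, and a rule fixes only $O(\log k)$ bits of each attribute. The whole rule base can be written down in space polynomial in $k$.

### 2.4 Limiting the number of values

The example uses large value sets. The next Theorem shows that large value sets are necessary, and how much of the lower bound survives without them.

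**Theorem 3**

*(a) For all $n,k,j\ge2$,*
$$M(n,k,j)\le2\,k^{\,2\sqrt{n\ln j\,\ln k}} .$$

*(b) If $n\ge2$, $k\ge\kappa\,n\log^2n$ and $j\ge k\ge n^2$, then*
$$\log M(n,k,j)=\Omega\Big(\min\big\{\sqrt{n\log j\,\log k},\ n\log^2k\big\}\Big).$$

**Proof:** (a) Put $D=2\sqrt{n\ln j\,\ln k}\ge1$ and $\theta=(\ln k)/D$. We show by induction on $r$ that a node with $r$ pieces, $1\le r\le k$, has a subtree with at most $r^D$ leaves. This is clear if its answer is terminal.

Otherwise $r\ge2$, and some attribute $i$ separates at least $\binom r2/n\ge r^2/(4n)$ pairs of pieces. Let $\Gamma$ be the graph formed by these pairs.

If a piece $B$ has degree at least $\theta r$ in $\Gamma$, split by $B_i$ as in Theorem 1. The number of leaves is at most
$$\big((1-\theta)r\big)^D+(r-1)^D\le r^D\Big(\frac1k+1-\frac1r\Big)\le r^D .$$

If all degrees are less than $\theta r$, split attribute $i$ into single values. There are at least two, since $\Gamma$ has an edge. The pieces whose $i$-th factor omits a given value meet every edge of $\Gamma$, so there are at least $r/(4n\theta)$ of them. The number of leaves is at most
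$$j\,r^D\exp\!\big(-D/(4n\theta)\big)=r^D.$$
Every node other than a leaf has at least two children, so (a) follows.

(b) Keep $s$ from Theorem 2. Now $s=\Theta(\log k)$ and $s\le(\log j)/71$. Put
$$w=\Big\lfloor\frac{\log j}{16s}\Big\rfloor\ge4,\qquad h'=\lceil h/2\rceil,\qquad m=\min\big\{sh',\ \lfloor\sqrt{hw}\rfloor\big\}\ge2 .$$
Sort the matches by $t+u$ modulo $h'$. Then cut each class into as few groups of size at most $w$ as possible. The number of groups is less than $h'+\binom m2/w\le h+\frac12$, so it is at most $h$.

Condition (1) holds because $m\le sh'$. Each attribute has at most $2^{16sw}\le j$ values. Since $m\le hs$, there are at most $k$ rules by (3).

Moreover, $m\ge\sqrt h$ and $s\ge8$ give $sm/4\ge2\sqrt{n/3}\ge\log n$. Lemmas 1 and 4 now yield $\log\mathrm{meta}(c)\ge sm/4$, which has the stated order. $\square$

Under the hypotheses of (b), Theorems 1 and 3 determine $\log M(n,k,j)$ up to a factor $O(\log k)$. Part (a) also shows that a lower bound $k^{\Omega(n\log k)}$ requires values of $\Omega(n\log k)$ bits.

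## 3 Consequences

### 3.1 System Design

A different system might abandon the tree, ask about boxes of its own choice, mix in membership queries, or start from hints. In the worst case this does not lower the order of the exponent, even if the system is given all rules but one in advance.

**Theorem 4** *Let $n,k$ be as in Theorem 2, and let $c$ be the concept constructed there. Suppose a system knows $c$, and knows that the target is either $c$ or $c\cup\{o\}$ for an unknown $o\notin c$. It may ask membership queries and meta queries about arbitrary boxes. In the worst case over targets and valid answers, identifying the target takes $2^{\Theta(n\log^2(k/n))}$ queries. This holds even for randomized systems with error probability at most $1/3$.*

**Proof:** For the upper bound, ask a meta query about each box in a smallest cover of $X\setminus c$ by negative boxes. Each answer is terminal and states either $\emptyset$ or $\{o\}$. Theorem 2 bounds the number of these queries.

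For the lower bound, fix for every query an answer that is valid for $c$. When the target is $c\cup\{o\}$, the expert gives this answer whenever it remains valid. We claim that the objects $o$ for which it becomes invalid lie in at most $n+1$ negative boxes.

For a membership query there is at most one such object, and a single object is a box. For a meta query $Y$, put $P=c\cap Y$ and $Z=\prod_i\mathrm{pr}_i(P)$. If $o\notin Y$, the answer remains valid. The objects of $Y\setminus Z$ lie in the $n$ boxes $N_i(Y)$ from Lemma 1. If $o\in Z$, then $P$ is not a box, and $P\cup\{o\}$ has the same projections as $P$. The answer then remains valid unless $P\cup\{o\}=Z$, which holds for at most one $o$. This proves the claim.

Suppose the system asks at most $q$ queries, and let $o$ be a uniformly random diagonal object. Fix the system's random choices. By the claim and Lemma 4, its runs on $c$ and on $c\cup\{o\}$ differ with probability at most $q(n+1)2^{-sm/2}$. The same bound holds after averaging over the random choices.

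The system must output $c$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence
$$q\ge\frac{2^{sm/2}}{3(n+1)}\ge2^{ns^2/12}.\qquad\square$$

### 3.2 Application

Let each attribute be held by a separate party, as in the number-in-hand model of communication [6]. A concept with $k$ exclusive rules is then a function whose accepting inputs are partitioned into at most $k$ boxes. Its co-nondeterministic communication complexity is $\log\mathrm{cov}(c)$.

For $k\ge n^2$ and large $k$, Theorem 2 says that the largest such complexity is $\Theta(n\log^2k)$. At $n=2$, section 2.3 gives an elementary alternative proof of Pabbaraju's bound [10], without a lifting theorem or spectral estimates.

The factor $n$ cannot be obtained by merging the parties into two groups. After any such merger the rules are still $k$ disjoint boxes, so Theorem 1 and Lemma 1 bound the two-party complexity by $O(\log^2k)$.

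## 4 Conclusion

For $k\ge\kappa\,n\log^2n$ exclusive rules with arbitrary value sets as conditions, attribute-wise meta queries cost $2^{\Theta(n\log^2(k/n))}$ in the worst case, even with optimal answers. An expert allowed to state whole rules would need only $k$ statements. The cost comes from having to present the knowledge one attribute at a time.

Two questions remain open. One is the order of the exponent when $k/n$ grows, but too slowly for Theorem 2 to apply. The other is the factor $\log k$ between the upper and lower bounds on the exponent for a limited number of values.
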